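# GRADIENT SLIDING WITH AN OPTIMAL NUMBER OF LINEAR OPTIMIZATION CALLS IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an $L$-smooth convex function over a convex set in $\mathbb R^n$ of diameter $D$ that is accessible through a linear optimization (LO) oracle. Let $\kappa=LD^2/\epsilon$. The conditional gradient sliding method of Lan and Zhou reaches accuracy $\epsilon$ with $\mathcal O(\sqrt\kappa)$ gradient evaluations and $\mathcal O(\kappa)$ LO calls. Under the same assumptions, and without increasing the order of the gradient count, we reduce the number of LO calls to $\mathcal O(n\log(1+\kappa/n))$. This bound is never worse than $\mathcal O(\kappa)$, and it is optimal among deterministic methods for every $n\ge2$. It also holds for strongly convex problems, together with the accelerated linear rate for gradient evaluations. Our methods are deterministic and evaluate gradients only at feasible points.

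**Keywords:** convex programming, oracle complexity, conditional gradient sliding, inscribed ellipsoids, acceleration

**AMS subject classification:** 90C25, 90C60, 68Q25

## 1. Introduction.

Conditional gradient methods, which go back to Frank and Wolfe [4], address the problem

$$f^*:=\min_{x\in X}f(x),\tag{1.1}$$

where $X\subseteq\mathbb R^n$ is convex and compact with diameter at most $D$, and $f:X\to\mathbb R$ is convex with

$$\|f'(x)-f'(y)\|\le L\|x-y\|,\quad\forall x,y\in X.\tag{1.2}$$

They use a first-order (FO) oracle, which returns $f(x)$ and $f'(x)$ for $x\in X$, and a linear optimization (LO) oracle, which minimizes a given linear function over $X$. The aim is an $\epsilon$-solution, that is, a point $y\in X$ with $f(y)-f^*\le\epsilon$. We write $\kappa:=LD^2/\epsilon$.

The conditional gradient sliding (CGS) method of Lan and Zhou [11] needs $\mathcal O(\sqrt\kappa)$ FO calls and $\mathcal O(\kappa)$ LO calls. Both counts are optimal in sufficiently high dimension, but the two thresholds are far apart. The lower bound for gradients has order $\min\{n,\sqrt\kappa\}$ [14, 15], whereas the lower bounds of [8, 10] for LO calls have order $\min\{n,\kappa\}$. They therefore leave open the number of LO calls needed by an accelerated method when $n\ll\kappa$.

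Later work has extended sliding to Hölder smooth objectives [16, 20] and to adaptive stepsizes [18]. These guarantees are dimension-free, so on general sets they cannot go below order $\kappa$. Faster rates are known under additional assumptions on the feasible set or the solution [5, 21].

Cutting-plane methods do exploit the dimension. If $f$ has an accessible dual representation, they can be run on a dual problem (see [1, 13]). For an objective given only by an FO oracle on $X$, the best result we know is due to Halbey, Welzel and Pokutta [6], who build on [7]. For convex functions with subgradients bounded by $G$, their method makes

$$\mathcal O\Big(n\log\frac{2nGD}{\epsilon}\Big)\ \text{FO calls and}\ \ \mathcal O\Big(n^2\log(2n)\log\frac{2nGD}{\epsilon}\Big)\ \text{LO calls}.\tag{1.3}$$

One could also solve each projection subproblem of CGS by cutting planes, at a total cost of about $n\sqrt\kappa$ LO calls. When $n\ge\sqrt\kappa$, neither this bound nor (1.3) improves on CGS.

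Our contributions are as follows. First, we show in Theorem 4.1 that (1.1) can be solved with

$$\mathcal O\big(\min\{\sqrt\kappa,\,U\}\big)\ \text{FO calls and}\ \ \mathcal O(U)\ \text{LO calls},\qquad U:=n\log\Big(1+\frac\kappa n\Big)\le\kappa.\tag{1.4}$$

For example, when $n\approx\sqrt\kappa$ the gradient count stays optimal while the LO count falls from $\kappa$ to $\sqrt\kappa\log\kappa$. As in [11], the diameter in the term $\sqrt\kappa$ can be replaced by the initial distance to a solution. If $f$ is $\mu$-strongly convex, this term can be replaced by $\sqrt{L/\mu}\log(1/\epsilon)$.

Second, we show that $\Omega(U)$ LO calls are necessary for deterministic methods, even if $f$ is known. Thus the LO count in (1.4) is optimal for every $n\ge2$, and both counts are optimal for $n\ge\sqrt\kappa$.

Third, the two algorithms behind (1.4) have further consequences. One gives dimension-free LO bounds below $\kappa$ for sets with decaying widths (Corollary 2.6). The other applies to nonsmooth objectives and removes a factor $n\log(2n)$ from the LO count in (1.3) (Remark 2).

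The main idea is to keep all LO answers and to put a barrier for their convex hull into the Lyapunov function of an accelerated method. Apart from one call per gradient, every LO call is then paid for by a fixed decrease of this function. Several ingredients come from earlier work.

- Lemma 2.1 is a penalized form of the inscribed ellipsoid inequality of Tarasov, Khachiyan and Erlikh [19].
- Dong et al. [3] used the barrier of an inner approximation to count calls to a separation oracle.
- Keeping LO answers while localizing both points and directions is central to [6].
- Our outer iteration draws on iterate averaging with optimism [2, 9] and on gradient extrapolation [12].
- The lower bound adapts the resisting oracle technique of Nemirovski and Yudin [14].

All results concern oracle complexity. Between oracle calls, our methods solve explicit convex programs with a matrix variable, and we assume that these are solved exactly.

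Section 2 develops the sliding method, and Section 3 gives a variant for low dimensions. Section 4 proves (1.4) and the lower bound. Section 5 contains concluding remarks.

**1.1. Notation and terminology.** The norm $\|\cdot\|$ is Euclidean, and $\|a\|_M:=(a^TMa)^{1/2}$. We are given $L$, $D$ and a point $\bar x\in X$, and $x^*$ denotes a solution of (1.1). With $l_f(x;y):=f(x)+\langle f'(x),y-x\rangle$, we have

$$\frac\mu2\|y-x\|^2\le f(y)-l_f(x;y)\le\frac L2\|y-x\|^2,\quad\forall x,y\in X,\tag{1.5}$$

where $\mu\in[0,L]$ is a known strong convexity modulus, possibly zero. An affine function $c$ on $\mathbb R^n$ is identified with $(\nabla c,c(0))\in\mathbb R^{n+1}$. One LO call maximizes $c$ over $X$.

For $W\succ0$, let $D_W:=\max_{x,y\in X}\|x-y\|_W$, and define

$$\Gamma(t):=\inf_{0\prec W\preceq I}\big\{\log\det W^{-1}+tD_W^2\big\},\quad t>0.$$

This function is nondecreasing. The choice $W=I/(1+tD^2/n)$ gives

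$$\Gamma(t)\le2n\log(1+tD^2/n).\tag{1.6}$$

## 2. The inscribed ellipsoid sliding method.

In this section we present the inscribed ellipsoid sliding (IES) method. Subsection 2.1 introduces the barrier, and Subsection 2.2 states and analyzes the algorithm.

### 2.1. A barrier built from the LO answers.

Fix $\tau>0$. For $M\succ0$, let $E(w,M):=\{w+M^{1/2}u:\|u\|\le1\}$. This ellipsoid satisfies the inequality $\langle a,\cdot\rangle\le b$ if and only if $\langle a,w\rangle+\|a\|_M\le b$. For a polyhedron $Q$ and a matrix $H\succeq0$, put

$$\Omega_{Q,H}(w):=\sup\{\tau\log\det M-\operatorname{tr}(HM):E(w,M)\subseteq Q\},$$

with value $-\infty$ outside the interior of $Q$. The objective is concave and the constraints are convex in $(w,M^{1/2})$, so $\Omega_{Q,H}$ is concave.

**Lemma 2.1.** *Let $\psi$ be a finite function such that $\psi(w)+w^THw$ is concave. Suppose that $E(w,M)$ maximizes*

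$$J(w,M):=\tau\log\det M-\operatorname{tr}(HM)+\psi(w)$$

*over the ellipsoids contained in $Q$. If $a\ne0$ and $E(w',M')\subseteq Q\cap\{u:\langle a,u-w\rangle\le0\}$, then $J(w',M')\le J(w,M)-\tau/5$.*

*Proof.* Write $M=ZZ^T$ and $M'=Z\Lambda^2Z^T$ with $\Lambda$ positive diagonal. Set $\bar w=(w+w')/2$, $\delta=(w'-w)/2$, and

$$M_0=Z\Lambda Z^T,\qquad M_1=M_0+\delta\delta^T,\qquad M_2=(M+M'+2M_0)/4.$$

Consider a constraint of $Q$ with normal $e$, and let $r,r'$ be its slacks at $w,w'$. By the Cauchy–Schwarz inequality, $e^TM_0e\le\|e\|_M\|e\|_{M'}\le rr'$. The squared slack at $\bar w$ equals

$$rr'+\langle e,\delta\rangle^2=(r^2+r'^2+2rr')/4.$$

Hence $E(\bar w,M_j)\subseteq Q$ for $j=1,2$.

Both $M_1$ and $M_2$ are bounded above by $(M+M')/2+\delta\delta^T$. Moreover, $\psi(\bar w)\ge[\psi(w)+\psi(w')]/2+\delta^TH\delta$ and $(\det M_0)^2=\det M\det M'$. Therefore $J(\bar w,M_j)\le J(w,M)$ implies

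$$J(w,M)-J(w',M')\ge2\tau\log\frac{\det M_j}{\det M_0},\quad j=1,2.$$

If some $\Lambda_{ii}\le1/2$, then $\det M_2/\det M_0=\prod_i(1+\Lambda_{ii})^2/(4\Lambda_{ii})\ge9/8$. Otherwise $M_0\preceq2M'$. The additional halfspace gives $2|\langle a,\delta\rangle|\ge\|a\|_{M'}$, so $\delta^T(M')^{-1}\delta\ge1/4$. In this case $\det M_1/\det M_0=1+\delta^TM_0^{-1}\delta\ge9/8$. Finally, $2\log(9/8)>1/5$. ∎

For a nonempty finite set $V\subseteq X$, let $C(V)$ be the cone of affine functions that are nonpositive on $V$. Let $\Omega_V:=\Omega_{C(V),H}$ with $H=\operatorname{diag}(I_n/(4L),0)$. Our barrier is

$$B(V,A,y):=\sup_c\{\Omega_V(c)+Ac(y)\}.$$

Both $\Omega_V$ and $B$ are nonincreasing as $V$ grows. We also write

$$\bar B:=n\tau[\log(4L\tau)-1]+2\tau[\log(2\tau)-1].$$

**Lemma 2.2.** *Let $y\in\operatorname{Conv}V$ and $A\ge1$.*

*a) For every $0\prec W\preceq I$,*

$$\bar B-2\tau\log A-\tau\log\det W^{-1}-2AD_W\sqrt{L\tau}\le B(V,A,y)\le\bar B.\tag{2.1}$$

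*b) Let $x,g\in\mathbb R^n$, $\alpha\ge0$ and $\rho>0$. The function*

$$\Theta_V(c):=\Omega_V(c)+Ac(y)+\alpha c(x)-\frac\rho2\|\nabla c+g\|^2\tag{2.2}$$

*attains its maximum, jointly with the ellipsoid defining $\Omega_V(c)$. The same holds if $\alpha c(x)$ is replaced by a continuous nonpositive function of $c$.*

*c) Let $c$ maximize (2.2). Put $d=\nabla c+g$, $A^+=A+\alpha$ and $y^+=(Ay+\alpha x-\rho d)/A^+$. Then $y^+\in\operatorname{Conv}V$ and*

$$\Theta_V(c)=B(V,A^+,y^+)+\langle g,A^+y^+-Ay-\alpha x\rangle+\frac\rho2\|d\|^2.\tag{2.3}$$

*Proof.* Moving the origin of $\mathbb R^n$ preserves $\det M$ and the leading $n\times n$ block $M_{11}$ of $M$. We may thus assume $y=0$. If $c=(s,t)$ and $E(c,M)\subseteq C(V)$, then $t<0$ and the last diagonal entry of $M$ is at most $t^2$. Hence $\det M\le t^2\det M_{11}$, and

$$\tau\log\det M-\operatorname{tr}(HM)+Ac(y)\le\Big[\tau\log\det M_{11}-\frac{\operatorname{tr}M_{11}}{4L}\Big]+\big[2\tau\log|t|-A|t|\big].\tag{2.4}$$

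Maximizing each bracket gives the upper bound in (2.1). For the lower bound, take the constant function $c=-2D_W\sqrt{L\tau}-2\tau/A$ and $M=\operatorname{diag}(4L\tau W,(2\tau/A)^2)$, and use $\operatorname{tr}W\le n$.

For b), note that $\alpha c(x)\le\alpha\|s\|\|x\|$. By (2.4) and the quadratic term in (2.2), the variables $s,t,M$ are bounded on every superlevel set, and $\det M$ is bounded away from zero there. These sets are therefore compact.

For c), concavity shows that $c$ remains a maximizer when the quadratic term is linearized at $c$. Thus $c$ maximizes $e\mapsto\Omega_V(e)+A^+e(y^+)$. Identity (2.3) now follows from $A^+c(y^+)=Ac(y)+\alpha c(x)-\rho\langle d-g,d\rangle$. If $y^+\notin\operatorname{Conv}V$, there is $e\in C(V)$ with $e(y^+)>0$. Since $C(V)+e\subseteq C(V)$, we have $\Omega_V(c+e)\ge\Omega_V(c)$, which contradicts the maximality of $c$. ∎

### 2.2. The algorithm and the main convergence results.

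In this subsection we assume that

$$\langle f'(x)-f'(y),x-y\rangle\ge\frac1L\|f'(x)-f'(y)\|^2,\quad\forall x,y\in X.\tag{2.5}$$

**Remark 1.** A convex function with $L$-Lipschitz gradient on an open convex set satisfies (2.5) on that set [17, Theorem 3.1]. Apply this to the relative interior of $X$ and use continuity. It follows that (2.5) always holds once $f'$ is projected onto $\operatorname{span}(X-X)$. This projection preserves (1.2) and (1.5).

The subspace can be found with $2n$ LO calls. Start with two zero subspaces $S$ and $S'$. Choose a nonzero $e\perp S+S'$, and compute a maximizer $v_+$ and a minimizer $v_-$ of $\langle e,\cdot\rangle$ over $X$. If their values agree, add $e$ to $S'$. Otherwise add $v_+-v_-$ to $S$. Each step increases $\dim(S+S')$ and preserves $S\subseteq\operatorname{span}(X-X)\subseteq(S')^\perp$. After $n$ steps these inclusions are equalities.

The method uses the following weights. Given $\lambda_0\in(0,L]$ with $\lambda_0\ge\mu/2$, set $A_0=1$ and

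$$\alpha_k=\frac13\sqrt{\frac{\lambda_{k-1}A_{k-1}}L},\quad A_k=A_{k-1}+\alpha_k,\quad\lambda_k=\lambda_{k-1}+\frac{\mu\alpha_k}2,\quad\rho_k=\frac{A_{k-1}}{2L}.\tag{2.6}$$

By induction, $\mu A_k/2\le\lambda_k\le LA_k$. Hence $\lambda_k/\lambda_{k-1}\le A_k/A_{k-1}\le4/3$, and each of the four sequences grows by a factor of at most $4/3$ per step.

---

**Algorithm 1** The inscribed ellipsoid sliding (IES) method

**Input:** $y_0\in X$, parameters $\lambda_0,\Delta,\tau>0$, and an iteration limit $N$.

Set $x_0=y_0$, $V_0=\{y_0\}$, $g_0=f'(y_0)$ and $c_0(\cdot)=\langle g_0,y_0-\cdot\rangle-\Delta/\alpha_1$.

**for** $k=1,\dots,N$ **do**

$$\begin{aligned}
(c_k,b_k,V_k)&=\operatorname{Slide}(g_{k-1},x_{k-1},y_{k-1},A_{k-1},\alpha_k,\rho_k,c_{k-1},V_{k-1}),\\
y_k&=[A_{k-1}y_{k-1}+\alpha_kx_{k-1}-\rho_k(\nabla c_k+g_{k-1})]/A_k,\\
g_k&=f'(y_k),\\
p_k&=2g_k-g_{k-1}+\nabla\hat c_k,\quad\text{where }\hat c_k=(2c_k+3b_k-c_{k-1})/4,\\
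x_k&=[\lambda_{k-1}x_{k-1}-\alpha_kp_k+\mu\alpha_ky_k/2]/\lambda_k.
\end{aligned}$$

**Output:** $y_N$.

**procedure** $\operatorname{Slide}(g,x,y,A,\alpha,\rho,b,V)$

1. Let $c$ maximize
$$\Phi(c):=\Omega_V(c)+Ac(y)-\frac\rho2\|\nabla c+g\|^2+\min\{0,\ \alpha[c(x)-b(x)]-\tau\}.$$
2. Call the LO oracle to obtain a maximizer $v$ of $c$ over $X$.
3. (*Cut.*) If $c(v)\ge0$, add $v$ to $V$ and go to step 1.
4. (*Raise.*) If $\alpha[c(x)-b(x)]\ge\tau$, replace $b$ by $c$ and go to step 1.
5. Return $(c,b,V)$.

---

A few comments are in order. The Slide procedure works on the dual of a projection onto $\operatorname{Conv}V$, and the set $V$ is never reset. The point $x_k$ may lie outside $X$, but $f$ is not evaluated there.

The last term of $\Phi$ limits the reward for separating $x$ from $\operatorname{Conv}V$ to slightly more than the value $b(x)$ already certified. This ensures that $\Phi$ starts below the barrier value left by the previous iteration, so the progress made by cuts accumulates over the whole run. The raises are paid for by the extrapolation in $\hat c_k$.

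We first analyze one call to Slide. Write $B_k=B(V_k,A_k,y_k)$ and $d_k=\nabla c_k+g_{k-1}$.

**Lemma 2.3.** *The $k$-th call to Slide terminates, and $y_k\in\operatorname{Conv}V_k$. If it makes $m_k$ cuts and $j_k$ raises, then there is $\gamma_k\ge m_k\tau/5$ such that*

$$\begin{aligned}
&B_k+\langle g_{k-1},A_ky_k-A_{k-1}y_{k-1}-\alpha_kx_{k-1}\rangle+\frac{3\rho_k}4\|d_k\|^2+\frac{\gamma_k}2+\frac{j_k\tau}4\\
&\qquad\le B_{k-1}+\alpha_k\hat c_k(x_{k-1})+\frac\tau2.
\end{aligned}\tag{2.7}$$

*Moreover, $\gamma_k\ge\rho_k\|\nabla b_k-\nabla c_k\|^2/2$ whenever $j_k\ge1$.*

*Proof.* We use the notation of the procedure and assume inductively that $y\in\operatorname{Conv}V_{k-1}$. Step 1 is well defined by Lemma 2.2.b). Initially $\Phi\le B_{k-1}$, and neither a cut nor a raise increases $\Phi$ at any point. Since $\rho\ge1/(2L)$, Lemma 2.1 with $a=(v,1)$ shows that each cut lowers $\max\Phi$ by at least $\tau/5$.

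To prove termination, let $c^\circ\equiv-1$. As $X$ is bounded, $\Omega_V(c^\circ)$ is bounded below uniformly in $V$. At a raise we have $b(x)<c(x)\le\|\nabla c\|\|x-y\|$, because $c(y)\le0$. Hence, for a constant $C$ that does not change during this call,

$$B_{k-1}-\frac\rho2\|\nabla c+g\|^2\ge\Phi(c)\ge\Phi(c^\circ)\ge-C-\alpha\|\nabla c\|\|x-y\|.$$

Thus $\|\nabla c\|$ and $c(x)$ are bounded above over all raises. Each raise increases $b(x)$ by at least $\tau/\alpha$, so there are finitely many raises. Then $\Phi(c^\circ)$ is bounded below, so there are finitely many cuts.

Let $\gamma_k:=B_{k-1}-\Phi(c_k)$, where $\Phi$ is the final objective. Then $\gamma_k\ge m_k\tau/5$. If $j_k\ge1$, the function $b_k$ maximized an earlier objective $\tilde\Phi\ge\Phi$. Strong concavity in $\nabla c$ gives

$$B_{k-1}\ge\tilde\Phi(b_k)\ge\Phi(c_k)+\frac\rho2\|\nabla b_k-\nabla c_k\|^2,$$

which is the last claim.

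At termination, $\Phi=\Theta_{V_k}-\alpha b_k(x)-\tau$ in a neighborhood of $c_k$. So $c_k$ maximizes the concave function $\Theta_{V_k}$, and $y_k\in\operatorname{Conv}V_k$ by Lemma 2.2.c). We also have

$$\begin{aligned}
\Theta_{V_k}(c_k)&\le B_{k-1}+\alpha c_k(x)-\tfrac\rho2\|d_k\|^2,\\
\Theta_{V_k}(c_k)&=B_{k-1}-\gamma_k+\alpha b_k(x)+\tau,\\
j_k\tau&\le\alpha[b_k(x)-c_{k-1}(x)].
\end{aligned}$$

Adding these relations with weights $1/2,1/2,1/4$ and using (2.3) gives (2.7). ∎

The next theorem bounds the error and the number of LO calls in a single inequality.

**Theorem 2.4.** *Assume (2.5) and*

$$\Delta\ge f(y_0)-f^*+\frac{\lambda_0}2\|y_0-x^*\|^2.\tag{2.8}$$

*Let $T_k$ be the number of LO calls in iteration $k$ of Algorithm 1. Then*

$$A_N[f(y_N)-f^*]+\frac\tau{20}\sum_{k=1}^NT_k\le3\Delta+\tau\Big[2N+\Gamma\Big(\frac{LA_N^2}\Delta\Big)\Big].\tag{2.9}$$

*Proof.* Define

$$F_k=f(y_k)-f^*,\quad R_k=f^*-l_f(y_k;x^*),\quad S_k=R_k-\frac{c_k(x^*)}4,\quad r_k=\nabla c_k+g_k,$$

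and

$$\mathcal E_k=A_kF_k+B_k+\frac{\lambda_k}2\|x_k-x^*\|^2+\alpha_{k+1}S_k+\frac{\rho_{k+1}}8\|r_k\|^2.$$

*Initialization.* Since $\alpha_1\le1/3$, the point $y_0+\alpha_1(x^*-y_0)$ is feasible and has value at least $f^*$. By (1.5),

$$\alpha_1\langle g_0,y_0-x^*\rangle\le F_0+\frac{\lambda_0}{18}\|y_0-x^*\|^2\le\Delta.$$

Thus $c_0(x^*)\le0$ and $S_0\le R_0-c_0(x^*)=\Delta/\alpha_1-F_0$. As $r_0=0$, we obtain $\mathcal E_0\le2\Delta+\bar B$.

Every function that reaches step 4 of Slide is negative on $X$. Hence $c_k(x^*)\le0$, $b_k(x^*)\le0$ and $S_k\ge\mu\|y_k-x^*\|^2/2$ throughout.

*The objective values.* Fix $k$, and drop the index $k$ from $\alpha,\rho,d,p,\gamma$. Let $q=g_k-g_{k-1}$ and

$$w=A_{k-1}(y_k-y_{k-1})+\alpha(y_k-x^*)=\alpha(x_{k-1}-x^*)-\rho d.$$

Convexity gives $\langle g_k,w\rangle\ge A_kF_k-A_{k-1}F_{k-1}+\alpha R_k$. It also gives

$$\langle q,y_k-x^*\rangle=(F_k+R_k)-(F_{k-1}+R_{k-1})-\langle g_{k-1},y_k-y_{k-1}\rangle\ge R_k-R_{k-1}.$$

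Together with (2.5), the latter implies $\langle q,w\rangle\ge2\rho\|q\|^2+\alpha(R_k-R_{k-1})$. Since $g_k+q=g_{k-1}+2q$, adding the two estimates yields

$$\begin{aligned}
&A_kF_k-A_{k-1}F_{k-1}+2\rho\|q\|^2+\alpha(2R_k-R_{k-1})\\
&\qquad\le\langle g_{k-1},w\rangle+2\alpha\langle q,x_{k-1}-x^*\rangle-2\rho\langle q,d\rangle.
\end{aligned}\tag{2.10}$$

The inner product in (2.7) equals $\langle g_{k-1},w\rangle-\alpha\langle g_{k-1},x_{k-1}-x^*\rangle$. Moreover,

$$\hat c_k(x_{k-1})\le\tfrac14[2c_k(x^*)-c_{k-1}(x^*)]+\langle\nabla\hat c_k,x_{k-1}-x^*\rangle.$$

Put $u=q+d/2$. Adding (2.7) and (2.10), we get

$$\begin{aligned}
&A_kF_k+B_k+2\alpha S_k+\rho\Big(2\|u\|^2+\frac{\|d\|^2}4\Big)+\frac\gamma2+\frac{j_k\tau}4\\
&\qquad\le A_{k-1}F_{k-1}+B_{k-1}+\alpha S_{k-1}+\alpha\langle p,x_{k-1}-x^*\rangle+\frac\tau2.
\end{aligned}\tag{2.11}$$

*The update of $x_k$.* The point $x_k$ is a convex combination of $x_{k-1}-\alpha p/\lambda_{k-1}$ and $y_k$. Using convexity of the squared norm, the identity $\alpha^2/(2\lambda_{k-1})=\rho/9$ and the lower bound on $S_k$, we find

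$$\alpha\langle p,x_{k-1}-x^*\rangle\le\frac{\lambda_{k-1}}2\|x_{k-1}-x^*\|^2-\frac{\lambda_k}2\|x_k-x^*\|^2+\frac\alpha2S_k+\frac\rho9\|p\|^2.\tag{2.12}$$

To bound $\|p\|$, let

$$\sigma=\frac32\|u\|^2+\frac3{16}\|d\|^2+\frac\gamma{4\rho}+\frac18\|r_{k-1}\|^2.$$

If $j_k\ge1$, write $p=2u+\frac14d+\frac34(\nabla b_k-\nabla c_k)-\frac14r_{k-1}$. The last claim of Lemma 2.3 and the Cauchy–Schwarz inequality give

$$\|p\|^2\le\big(\tfrac83+\tfrac13+\tfrac92+\tfrac12\big)\sigma=8\sigma.$$

If $j_k=0$, then $b_k=c_{k-1}$ and $p=2u-\frac12d+\frac12r_{k-1}$, so $\|p\|^2\le(\frac83+\frac43+2)\sigma=6\sigma$. In both cases the last term of (2.12) is at most $\rho\sigma$.

Next, $r_k=u+d/2$ gives $\|r_k\|^2\le\frac32(2\|u\|^2+\|d\|^2/4)$, and hence

$$\frac{\rho_{k+1}}8\|r_k\|^2\le\frac\rho4\Big(2\|u\|^2+\frac{\|d\|^2}4\Big).$$

Substituting these bounds into (2.11) and using $\alpha_{k+1}\le3\alpha/2$, we obtain $\mathcal E_k+\gamma/4+j_k\tau/4\le\mathcal E_{k-1}+\tau/2$. Since $T_k=m_k+j_k+1$ and $\gamma\ge m_k\tau/5$,

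$$\mathcal E_k+\frac\tau{20}T_k\le\mathcal E_{k-1}+\frac{11\tau}{20}.$$

*Summation.* We sum over $k$ and use $\mathcal E_N\ge A_NF_N+B_N$ and (2.1). For every $0\prec W\preceq I$, the left side of (2.9) is then at most

$$2\Delta+\frac{11\tau N}{20}+2\tau\log A_N+\tau\log\det W^{-1}+2A_ND_W\sqrt{L\tau}.$$

Here $2\log A_N\le2N\log(4/3)\le N$, and the last term is at most $\Delta+\tau LA_N^2D_W^2/\Delta$. Taking the infimum over $W$ proves (2.9). ∎

It remains to choose $N$ and $\tau$. Note that the weights (2.6) do not depend on $\tau$.

**Corollary 2.5.** *Assume (2.5), (2.8) and $0<\epsilon\le\Delta$. Let $N$ be the first index with $A_N\ge4\Delta/\epsilon$, and set*

$$\tau=\Delta/K\quad\text{for some}\quad K\ge2N+\Gamma(29L\Delta/\epsilon^2).$$

*Then Algorithm 1 finds an $\epsilon$-solution with $N+1$ FO calls and at most $80K$ LO calls. Furthermore,*

$$N\le\Big\lceil14\sqrt{\frac{L\Delta}{\lambda_0\epsilon}}\Big\rceil,\qquad\text{and}\qquad N=\mathcal O\Big(\sqrt{\frac L\mu}\log\frac{4\Delta}\epsilon\Big)\ \text{ if }\lambda_0=\frac\mu2.$$

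*If $\Delta\le5LD^2/n$, one can take $K=\mathcal O(N+U)$, with $U$ as in (1.4).*

*Proof.* We have $A_N\le16\Delta/(3\epsilon)$, so the right side of (2.9) is at most $4\Delta$. This gives the accuracy and the LO count. By (2.6),

$$\sqrt{A_k}-\sqrt{A_{k-1}}=\frac{\alpha_k}{\sqrt{A_k}+\sqrt{A_{k-1}}}\ge\frac17\sqrt{\frac{\lambda_0}L}.$$

If $\lambda_0=\mu/2$, then $\lambda_k=\mu A_k/2$ and $A_k=(1+\sqrt{\mu/(18L)})^k$. The two bounds on $N$ follow. If $\Delta\le5LD^2/n$, then (1.6) gives $\Gamma(29L\Delta/\epsilon^2)\le2n\log(1+145\kappa^2/n^2)=\mathcal O(U)$. ∎

The dimension enters Theorem 2.4 only through $\Gamma$. This yields an improvement for certain sets of arbitrarily high dimension.

**Corollary 2.6.** *Assume (2.5) and $\kappa\ge1$. Suppose that $X$ lies in an ellipsoid whose $i$-th semi-axis is at most $Di^{-\nu}$, where $\nu>0$ is known but the ellipsoid need not be. Then an $\epsilon$-solution can be found with $\mathcal O(\sqrt\kappa)$ FO calls and $\mathcal O_\nu(\sqrt\kappa+\kappa^{1/(1+2\nu)})$ LO calls.*

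*Proof.* In the axes of the ellipsoid, take $W=\operatorname{diag}(\min\{1,(i/m)^{2\nu}\})$ for an integer $m\ge1$. Then $\log\det W^{-1}\le2\nu m$ and $D_W^2\le4D^2m^{-2\nu}$. Hence $\Gamma(t)=\mathcal O_\nu((tD^2)^{1/(1+2\nu)})$ for $tD^2\ge1$.

By (1.5), a minimizer of $l_f(\bar x;\cdot)$ over $X$ has error at most $LD^2/2$. Given a point with error at most $\delta\le LD^2/2$, apply Corollary 2.5 with $\mu=0$, $\lambda_0=\delta/D^2$, $\Delta=3\delta/2$ and accuracy $\delta/2$. This takes $\mathcal O(\sqrt{LD^2/\delta})$ FO calls and $\mathcal O(\sqrt{LD^2/\delta}+\Gamma(174L/\delta))$ LO calls. Repeat until $\delta\le\epsilon$ and sum the geometric series. ∎

## 3. A variant for low-dimensional problems.

Algorithm 1 makes at least one LO call per gradient, which is too many when $U\ll\sqrt\kappa$. For this case we choose the point $x$ by a second inscribed ellipsoid. We do not assume (2.5) in this section.

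Let $g=f'(\bar x)$, and let $y_0$ minimize $\langle g,\cdot\rangle$ over $X$. Define

$$h(x)=\langle g,x-y_0\rangle,\qquad\tilde f(x)=f(x)-l_f(\bar x;x).$$

After subtracting a constant from $f$, we have $f=h+\tilde f$. On $X$ we have $h\ge0$, $0\le\tilde f\le LD^2$ and $\|\tilde f'\|\le LD$. The method maintains a polyhedron $Q$ of triples $(x,\xi,\zeta)\in\mathbb R^{n+2}$ that contains

$$w^*:=(x^*,h(x^*),\tilde f(x^*)).$$

---

**Algorithm 2** The low-dimensional variant

Set $\tau=25LD^2$, $\rho=1/(2L)$, $A=1$, $y=y_0$, $V=\{y_0\}$ and
$$Q=\{(x',\xi',\zeta'):\|x'-y_0\|_\infty\le2D,\ \xi'\ge0,\ \zeta'\ge0\}.$$

**while** $30n\tau\log(2nA)>\epsilon A$ **do**

1. Let $(x,\xi,\zeta)$ maximize $\Omega_{Q,0}(x,\xi,\zeta)-A(\xi+\zeta)$.
2. Find $\alpha\in[0,A]$ and a maximizer $c$ of (2.2) such that $\varphi:=c(x)+h(x)-\xi$ satisfies $\alpha\varphi\le0$, and $\varphi\ge0$ if $\alpha<A$. Set $d=\nabla c+g$ and $z=(Ay+\alpha x-\rho d)/(A+\alpha)$.
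3. Call the FO oracle at $z$. If $l_{\tilde f}(z;x)\ge\zeta$, add the constraint $l_{\tilde f}(z;x')\le\zeta'$ to $Q$ and end this iteration.
4. Call the LO oracle to obtain a maximizer $v$ of $c$ over $X$. If $c(v)\ge0$, add $v$ to $V$. Otherwise add the constraint $c(x')+h(x')\le\xi'$ to $Q$.
5. Let $c^+$ maximize (2.2) for the updated $V$, and put $d^+=\nabla c^++g$. Set $y\leftarrow(Ay+\alpha x-\rho d^+)/(A+\alpha)$ and then $A\leftarrow A+\alpha$.

**Output:** $y$.

---

Step 2 is a single concave maximization. Let $c$ maximize

$$\Omega_V(c)+Ac(y)-\frac\rho2\|\nabla c+g\|^2+A\min\{0,\ c(x)+h(x)-\xi\}.$$

The optimality condition provides a multiplier $\alpha\in[0,A]$ for the last term, with $\alpha=A$ if $\varphi<0$ and $\alpha=0$ if $\varphi>0$. For this $\alpha$, the function $c$ maximizes (2.2). By Lemma 2.2.c), the points $z$ and $y$ always lie in $\operatorname{Conv}V\subseteq X$.

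**Theorem 3.1.** *After $k$ iterations of Algorithm 2,*

$$A[f(y)-f^*]+\frac{k\tau}{10}\le30n\tau\log(2nA).\tag{3.1}$$

*Consequently, for $\kappa\ge1$ it finds an $\epsilon$-solution with $\mathcal O(n\log(2n\kappa))$ calls to each oracle.*

*Proof.* Let $P(Q,A)$ be the optimal value in step 1, and define

$$\Psi=Af(y)+B(V,A,y)+P(Q,A).$$

*Bounds on $P$.* By Hadamard's inequality, an ellipsoid in $Q$ with center $(x,\xi,\zeta)$ has $\det M\le(2D)^{2n}\xi^2\zeta^2$. As in Lemma 2.2, the superlevel sets in step 1 are compact, and

$$P(Q,A)\le\bar P:=2n\tau\log(2D)+4\tau\log(2\tau)-4\tau.$$

Let $d_{\max}$ be the largest $\|d\|$ among the iterations that have reached step 4, or zero if there are none. Put $\theta=\max\{1,d_{\max}/(LD)\}$. Every constraint of $Q$ holds at $w^*$. Apart from the box constraints, each one bounds $\xi'$ or $\zeta'$ from below by an affine function with gradient of norm at most $\theta LD$.

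Thus $Q$ contains the ellipsoid with center $w^*+(0,2\tau/A,2\tau/A)$, semi-axes $D/(A\theta)$ in the first $n$ coordinates, and semi-axes $\tau/A$ in the last two. In particular, step 1 is well defined, and

$$P(Q,A)\ge\bar P-Af^*-2n\tau\log(2A\theta)-4\tau\log(2A).\tag{3.2}$$

Let $E$ be the optimal ellipsoid in step 1, and let $w'=(x',\xi',\zeta')\in Q$. Comparing $E$ with $(1-t)E+tw'$ and letting $t\downarrow0$ gives $A(\xi+\zeta-\xi'-\zeta')\le2(n+2)\tau$. Hence, for every polyhedron $Q^+\subseteq Q$,

$$P(Q^+,A+\alpha)\le P(Q^+,A)-\alpha(\xi+\zeta)+2(n+2)\tau\frac\alpha A.\tag{3.3}$$

*One iteration.* If the iteration ends in step 3, then $\Psi$ decreases by at least $\tau/5$, by Lemma 2.1 with $H=0$.

Otherwise, mark the updated quantities by $+$. Let $\chi=1$ if $v$ was added to $V$, and $\chi=0$ if not. Lemma 2.1 gives

$$\Theta_{V^+}(c^+)+\frac{\chi\tau}5\le\Theta_V(c)\le B(V,A,y)+\alpha c(x)-\frac\rho2\|d\|^2.$$

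By (2.3) and $\alpha\varphi\le0$, it follows that

$$B(V^+,A^+,y^+)+A^+h(y^+)+\frac\rho2\big(\|d\|^2+\|d^+\|^2\big)+\frac{\chi\tau}5\le B(V,A,y)+Ah(y)+\alpha\xi.\tag{3.4}$$

Since the test in step 3 failed,

$$A^+\tilde f(z)=Al_{\tilde f}(z;y)+\alpha l_{\tilde f}(z;x)-\rho\langle\tilde f'(z),d\rangle\le A\tilde f(y)+\alpha\zeta+\rho LD\|d\|.$$

As $A^+(y^+-z)=\rho(d-d^+)$, this implies

$$A^+\tilde f(y^+)\le A\tilde f(y)+\alpha\zeta+\rho LD(2\|d\|+\|d^+\|).\tag{3.5}$$

Now add (3.3)–(3.5), and use

$$\rho\Big(2LD\|d\|-\frac{\|d\|^2}4\Big)+\rho\Big(LD\|d^+\|-\frac{\|d^+\|^2}2\Big)\le\frac94LD^2\le\frac\tau{10}.$$

The result is

$$\Psi^++\frac{\|d\|^2}{8L}\le\Psi+\frac\tau{10}+2(n+2)\tau\frac\alpha A-\Big[\frac{\chi\tau}5+P(Q,A)-P(Q^+,A)\Big].$$

The bracket is nonnegative. If $\alpha<A$, it is at least $\tau/5$: either $\chi=1$, or $\varphi\ge0$ and Lemma 2.1 applies to the new constraint of $Q$. So the bracket is always at least $(1-\alpha/A)\tau/5$. Since $t\le\log_2(1+t)$ on $[0,1]$,

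$$\Psi^++\frac{\|d\|^2}{8L}+\frac\tau{10}\le\Psi+(2n+5)\tau\log_2\frac{A^+}A.$$

*Summation.* Initially $\Psi\le LD^2+\bar B+\bar P$. Inequality (2.1) with $W=I/A^2$ gives $B(V,A,y)\ge\bar B-2(n+1)\tau\log A-\tau$. Also,

$$2n\tau\log\theta\le n\tau\log(200n)+\frac{\tau\theta^2}{200}\le n\tau\log(200n)+\frac\tau{200}+\frac{d_{\max}^2}{8L}.$$

Summing over the iterations and using (3.2), we find that the left side of (3.1) is at most

$$\tau\big[1.05+(2n+5)\log_2A+2(n+1)\log A+(2n+4)\log(2A)+n\log(200n)\big].$$

This is at most $30n\tau\log(2nA)$, which proves (3.1).

The loop ends once $A$ exceeds a fixed multiple of $(n\kappa)^2$, and $A$ at most doubles in an iteration. By (3.1), the number of iterations is $\mathcal O(n\log(2n\kappa))$ and the output is an $\epsilon$-solution. ∎

**Remark 2.** The proof uses (1.2) only through the bound $\|f'(x)-f'(\bar x)\|\le LD$. It therefore applies, with $L=2G/D$, to any convex $f$ whose oracle returns subgradients of norm at most $G$ on $X$. For $\epsilon\le GD$, Algorithm 2 then makes $\mathcal O(n\log(2nGD/\epsilon))$ calls to each oracle, and all its FO queries are feasible. This should be compared with (1.3).

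## 4. Optimal LO complexity in every dimension.

### 4.1. Smooth and strongly convex optimization.

We now combine the two algorithms. To obtain a starting point for Algorithm 1, we use two results of Lan and Zhou.

- If $\|\bar x-x^*\|\le D_0\le D$ and $\epsilon\le LD_0^2$, CGS finds an $\epsilon$-solution with $\mathcal O(D_0\sqrt{L/\epsilon})$ FO calls and $\mathcal O(LD^2/\epsilon)$ LO calls [11, Corollary 2.4].
- If $\mu>0$ and $f(\bar x)-f^*\le\delta_0$, restarted CGS does so with $\mathcal O(N_\mu)$ FO calls and $\mathcal O(LD^2/\epsilon+N_\mu)$ LO calls, where $N_\mu:=\sqrt{L/\mu}\,\log(2+\delta_0/\epsilon)$ [11, Theorem 2.5].

**Theorem 4.1.** *Consider problem (1.1)–(1.2) with $\kappa=LD^2/\epsilon\ge4$, and let $U=n\log(1+\kappa/n)$. In each of the following cases, a deterministic method that queries $f$ only on $X$ finds an $\epsilon$-solution with $\mathcal O(U)$ LO calls.*

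*a) Given $D_0$ with $\|\bar x-x^*\|\le D_0\le D$, the number of FO calls is*

$$\mathcal O\Big(\min\Big\{1+D_0\sqrt{L/\epsilon},\ U\Big\}\Big).$$

*b) If $\mu>0$ and $\delta_0\ge f(\bar x)-f^*$ is given, the number of FO calls is*

$$\mathcal O\Big(\min\Big\{\sqrt{L/\mu}\,\log(2+\delta_0/\epsilon),\ U\Big\}\Big).$$

*Proof.* We begin with a). By enlarging $D_0$ if necessary, we may assume that $N_0:=D_0\sqrt{L/\epsilon}$ lies in $[1,\sqrt\kappa]$.

Suppose first that $N_0>U$. The quantity $U$ increases with $n$ and exceeds $\sqrt\kappa$ at $n=\sqrt\kappa$. Hence $n<\sqrt\kappa$, and $\log(2n\kappa)\le4\log(1+\kappa/n)$. Theorem 3.1 gives the claim.

Now let $N_0\le U$. If $n\ge\kappa$, then $U\ge\kappa\log2$ and CGS suffices. So assume $n<\kappa$. Then $n=\mathcal O(U)$, and Remark 1 allows us to assume (2.5). Set

$$\epsilon_0=\min\{LD^2/n,\ LD_0^2\}\ge\epsilon,\qquad\lambda_0=\epsilon_0/D_0^2\le L.$$

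It is enough to find, within the claimed bounds, a point $y_0\in X$ with

$$f(y_0)-f^*+\frac{\lambda_0}2\|y_0-\bar x\|^2\le2\epsilon_0.\tag{4.1}$$

Indeed, $\|y_0-x^*\|^2\le2\|y_0-\bar x\|^2+2D_0^2$, so (2.8) then holds with $\Delta=5\epsilon_0\le5LD^2/n$. Corollary 2.5 with $\mu=0$ finishes with $\mathcal O(N_0)$ FO calls and $\mathcal O(N_0+U)=\mathcal O(U)$ LO calls.

If $D^2\le4nD_0^2$, run CGS to accuracy $\epsilon_0$ on $f+\lambda_0\|\cdot-\bar x\|^2/2$. This function is $2L$-smooth, and its minimizer is within distance $D_0$ of $\bar x$. The output satisfies (4.1). The cost is $\mathcal O(N_0)$ FO calls and $\mathcal O(LD^2/\epsilon_0)=\mathcal O(n)$ LO calls. In particular, a) is now proved for $D_0=D$.

If $D^2>4nD_0^2$, then $\epsilon_0=LD_0^2$ and $\lambda_0=L$. Apply the case $D_0=D$, with accuracy $\epsilon_0$, to the explicit quadratic

$$\phi(x)=l_f(\bar x;x)+L\|x-\bar x\|^2.$$

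Since $8\le2LD^2/\epsilon_0\le2\kappa$, this takes $\mathcal O(U)$ LO calls, and it needs only one gradient of $f$. By (1.5), the output satisfies

$$f(y_0)+\frac L2\|y_0-\bar x\|^2\le\phi(y_0)\le\phi(x^*)+\epsilon_0\le f^*+2\epsilon_0.$$

This is (4.1), and a) follows.

For b), we may assume $\delta_0>\epsilon$. If $N_\mu>U$, use a) with $D_0=D$. If $N_\mu\le U$ and $n\ge\kappa$, use restarted CGS.

In the remaining case, ensure (2.5) as before and put $\epsilon_0=\min\{\delta_0,LD^2/n\}\ge\epsilon$. Take $y_0=\bar x$ if $\epsilon_0=\delta_0$. Otherwise compute an $\epsilon_0$-solution $y_0$ by restarted CGS, using $\mathcal O(N_\mu)$ FO calls and $\mathcal O(n+N_\mu)$ LO calls. By strong convexity, (2.8) holds with $\lambda_0=\mu/2$ and $\Delta=3\epsilon_0/2$. Corollary 2.5 then gives an $\epsilon$-solution with $\mathcal O(N_\mu)$ FO calls and $\mathcal O(N_\mu+U)=\mathcal O(U)$ LO calls. ∎

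### 4.2. A matching lower bound.

We finally show that the LO count cannot be reduced, however many gradients are used.

**Theorem 4.2.** *Let $n\ge2$ and $\kappa\ge C_0:=2^{13}$. Consider a deterministic method that is given $f(x)=L\|x\|^2/2$, the bound $D$ and a point $\bar x\in X$, and otherwise accesses $X$ only through an LO oracle. If it finds an $\epsilon$-solution on every such instance, then it makes $\Omega(n\log(1+\kappa/n))$ LO calls on some instance.*

*Proof.* By scaling, let $L=1$ and $D=8$. Set

$$d=\min\{n-1,\lfloor\kappa/C_0\rfloor\},\qquad m=\lfloor\log(\kappa/d)/\log C_0\rfloor\ge1.$$

Then $md=\Omega(U)$. Indeed, if $d=n-1$, then $d\ge n/2$ and $m=\Omega(\log(1+\kappa/n))$. Otherwise $d\ge\kappa/(2C_0)\ge U/(2C_0)$. Suppose that the method always stops within $md$ calls. By padding, we may assume that it makes exactly $md$.

We work in $\mathbb R^{d+1}\subseteq\mathbb R^n$ and identify a point $(a,\beta)$ with the affine function $u\mapsto\langle a,u\rangle+\beta$ on $\mathbb R^d$. A query $(u,s)$ asks for a point maximizing $\langle a,u\rangle+\beta s$. If $s>0$, we normalize it to $s=1$.

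Let $\eta_r=10^{-r}$, $\rho_r=5^{-r}/\sqrt d$ and $u_0=0$. We build a list of points, beginning with the $2d$ points $(\pm e_i,-3\rho_0)$. One of these is $\bar x$. The queries are divided into rounds $r=0,\dots,m-1$ of $d$ queries each.

At the start of round $r$, append the $2d$ functions

$$\eta_r\big[\pm(\cdot-u_r)_i-3\rho_r/2\big],\quad i=1,\dots,d.$$

At a query $(u,s)$, choose an index $i$ that maximizes $|(u-u_r)_i|$ among the indices not yet used in this round. Choose $\sigma_{r,i}\in\{\pm1\}$ with $\sigma_{r,i}(u-u_r)_i\ge0$, and append

$$\eta_r\big[\sigma_{r,i}(\cdot-u_r)_i+\rho_r/2\big].$$

Answer with the earliest maximizer in the current list. At the end of the round, set $u_{r+1}=u_r-\rho_r\sigma_r$.

Let $X'$ be the convex hull of the final list, and let $X=\operatorname{Conv}(X'\cup\{0\})$. Since $\|u_r\|_\infty\le5\rho_0/4$, every listed point has $\|a\|_1\le1$ and $|\beta|\le3\rho_0$. Both sets therefore have diameter at most $8$.

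We check that all answers are valid for both sets. If $s\le0$, one of the initial points is optimal over $X$. Consider a query $(u,1)$ in round $r$, and put $t=\|u-u_r\|_\infty$. The answer has value at least

$$\eta_r\max\{\rho_r/2,\ t-3\rho_r/2\}\ge\eta_{r+1}(t+3\rho_r)>0.$$

Every function from a later round has value at most $\eta_{r+1}(t+3\rho_r)$ at $u$. Functions appended later in round $r$ do not exceed the one just appended, by the choice of $i$. This proves validity.

The method thus returns the same point $y$ on $X$ and on $X'$, so $y\in X'$. Every function from round $r$ is at most $-\eta_r\rho_r/2$ at $u_{r+1}$, and $\|u_m-u_{r+1}\|_\infty\le\rho_r/4$. The initial functions are at most $-7\rho_0/4$ at $u_m$. Hence

$$\langle y,(u_m,1)\rangle\le-\frac{50^{1-m}}{4\sqrt d}.$$

Since $\|(u_m,1)\|<2$ and $\min_Xf=0$, the error on $X$ is

$$f(y)>\frac{2500^{1-m}}{128d}\ge\frac{LD^2}{C_0^md}\ge\epsilon,$$

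a contradiction. ∎

## 5. Concluding remarks.

We have shown that the deterministic LO complexity of smooth convex optimization is $\Theta(n\log(1+LD^2/(n\epsilon)))$, and that it can be attained together with the gradient bounds of conditional gradient sliding. The range of dimensions in which both counts are known to be optimal extends from $n\ge LD^2/\epsilon$ to $n\ge\sqrt{LD^2/\epsilon}$. For smaller $n$, the LO count remains optimal, while we claim the gradient count to be optimal only up to a logarithmic factor.

The savings in oracle calls come with more internal work. Our methods store the LO answers and solve a determinant maximization problem for each call, so they are of most interest when the oracles dominate the cost. It would be useful to obtain the same counts with approximate centers and inexpensive matrix updates. Another question is whether the same amortization works for the stochastic and saddle point problems treated in [11].
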